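# Restricted Latent Class Models with One Attribute per Response Option: Identifiability and Ipsativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distractor-driven tests and forced-choice inventories, each response option measures one attribute while each item measures several. We study such designs under the multinomial logit restricted latent class model with $K$ binary attributes and positive class probabilities.

When every item has a neutral baseline option, we obtain necessary and sufficient conditions for identifiability among models of the same form with an unknown key and at most $K$ attributes. The key and $K$ are strictly identifiable exactly when every attribute occurs in at least two items. The coefficients require three items, and the class probabilities additionally require Hall's matching condition. For $K\ge3$ the shortest strictly identifiable test of this kind has $K$ items. We also characterize generic identifiability, and show that deciding identifiability is NP-hard once an option may measure two attributes.

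For forced choice without a baseline, with $K\ge3$ and under a connectivity condition on the design, the coefficients are identified among all main-effects models with at most $K$ attributes, at every parameter value. Ipsative loadings lose exactly one number: the division of probability between two opposite profiles. A paired-comparison design with at least five items has a unique latent class representation at all parameter values where three or more items have unequal absolute slopes if and only if its graph is 7-edge-connected.

**Key words:** restricted latent class models, nominal response data, forced choice, ipsativity, identifiability.

## 1. Introduction

Nominal items are often written so that different options reveal different things about a respondent. A multiple choice test may attach one misconception to each distractor (Bradshaw & Templin, 2014). A forced-choice inventory asks respondents to choose among statements that describe different traits (Brown, 2016; Huang, 2023; Nájera et al., 2025). In both formats the unit that measures a single attribute is the option.

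Liu and Culpepper (2024) developed an exploratory restricted latent class model (RLCM) for nominal data and sought identifiability conditions that would guide the design of such instruments. Their conditions are sufficient, rest on Kruskal's (1977) theorem, treat the number of attributes $K$ as known, and require at least $2K+1$ items. Two questions remain.

The first is which nominal designs are identifiable. Their strict condition asks for two items per attribute that depend on no other attribute, so it excludes tests in which every item offers options for several attributes. The second is what a forced choice can reveal. If all statements have the same slope, a respondent with every attribute behaves like one with none. This is the discrete form of ipsativity. Generic results are silent about it, because equal slopes form a null set.

Other work does not settle these questions. Exact conditions are available for DINA and related Boolean models (Gu & Xu, 2021; Lin & Xu, 2024, 2026). When every item measures a single attribute, Gu (2025) showed that three items per attribute give strict identifiability, while two give generic identifiability through dependence among the attributes. Lee and Gu (2025) weakened single-attribute blocks to two triangular blocks, but these still use $2K$ items and each begins with a single-attribute item. Allman et al. (2009), Bowers and Culpepper (2024) and Zhang et al. (2026) give generic sufficient conditions.

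This paper answers the first question completely for models with a baseline option and at most one attribute per option. It answers the second for sufficiently connected designs, at every parameter value. Neither answer needs a single-attribute item.

Section 2 describes the models and Section 3 states the results. Section 4 applies them to several designs, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Overview of the Models

### 2.1. Restricted Latent Class Models

Item $j\in\{1,\dots,J\}$ has options $m\in\{0,\dots,M_j-1\}$. A respondent with profile $\alpha\in\{0,1\}^K$ assigns utility $u_{jm}(\alpha)$ to option $m$, and

$$
\theta_{jm}(\alpha)=\frac{\exp u_{jm}(\alpha)}{\sum_{m'}\exp u_{jm'}(\alpha)},\qquad
P(y)=\sum_\alpha \pi_\alpha\prod_{j=1}^J\theta_{j,y_j}(\alpha).
\tag{1}
$$

Throughout, every model has $\pi_\alpha>0$ for all $\alpha$. We write $\theta_j(\alpha)$ for the vector of option probabilities and $\alpha^c=\mathbf 1-\alpha$ for the *opposite* profile.

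As in Liu and Culpepper (2024), the array $B$ holds the intercepts, main effects and interactions of the log-odds $u_{jm}-u_{j0}$, and $\Delta$ marks the active coefficients. A *main-effects model* has no interactions.

### 2.2. Keyed Options

**Definition 1.** An option is *keyed* to attribute $k$ if $u_{jm}(\alpha)=a_{jm}+b_{jm}\alpha_k$ with slope $b_{jm}\ne0$. It is *neutral* if its utility is constant. The *key* $\kappa$ records which options are keyed to which attributes.

In a *baseline model*, $u_{j0}=0$ and every other option is keyed or neutral. In a *forced-choice model*, every option is keyed, including option 0.

**Example 1.** An item with utilities $(0,\ a_1+b_1\alpha_1,\ a_2+b_2\alpha_2,\ a_3+b_3\alpha_3)$ is a baseline item. Removing its first option gives a forced-choice triplet. Each of the two items depends on three attributes.

## 3. Identifiability Issue

### 3.1. Model Identifiability

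A *relabeling* permutes the attributes and interchanges the two levels of some of them.

**Definition 2.** Fix a baseline key with $K\ge1$ attributes. A feature of the model is *identified* at $(\pi,B)$ if it is shared, up to relabeling, by every baseline model that has at most $K$ attributes, an arbitrary key, and the same $P$. It is *strictly identifiable* if this holds at all $(\pi,B)$ with the given key. It is *generically identifiable* if this holds outside a Lebesgue null set.

Some bound on the competing dimension is needed, since an unused attribute can always be added. The next notion places no structure on the competing model.

**Definition 3.** A *representation* of $P$ expresses it as a mixture of product distributions with positive weights. Model (1) has a *unique representation* if every representation of $P$ with at most $2^K$ classes consists of the same weighted classes.

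### 3.2. Identifiability Conditions with a Baseline Option

For a set $A$ of attributes, let $N(A)$ be the set of items with an option keyed to some member of $A$. Consider the following conditions.

- **(A1)** $|N(\{k\})|\ge2$ for every attribute $k$.
- **(A2)** $|N(\{k\})|\ge3$ for every attribute $k$.
- **(A3)** $|N(A)|\ge|A|$ for every set $A$.

Call a set of attributes *matchable* if its members can be assigned to distinct items in which they occur. By Hall's (1935) theorem, (A3) says that the set of all attributes is matchable.

**Theorem 1 (Strict Identifiability).** *For a baseline key:*

*(a) $(K,\kappa)$ is strictly identifiable if and only if (A1) holds.*

*(b) $(K,\kappa,B)$ is strictly identifiable if and only if (A2) holds.*

*(c) $(K,\kappa,B,\pi)$ is strictly identifiable if and only if (A2) and (A3) hold.*

**Theorem 2 (Generic Identifiability).** *For a baseline key, $(K,\kappa,B,\pi)$ is generically identifiable if and only if (A1) and (A3) hold and at least three items contain a keyed option. Otherwise it is identified at no parameter value.*

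**Remark 1.** An item counts toward (A2) for every attribute that it mentions, but it can be used only once in the matching. Three items with $K+1$ options can therefore identify $K$, $\kappa$ and $B$ for any $K$. Identifying $\pi$ takes at least $K$ items, however many options they have.

**Corollary 1.** *Suppose that (A2) holds.*

*(a) If all slopes are known to be positive, the prevalence $P(\alpha_k=1)$ is identified if and only if $T\cup\{k\}$ is matchable for every matchable $T$.*

*(b) Add options with unrestricted utilities, at known positions, to both the true and the competing models. If (A3) still holds after any one item is deleted, then all parameters are strictly identifiable.*

Conditions (A1)–(A3) can be checked in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no criterion of that kind exists for general $\Delta$.

**Theorem 3.** *Let $\Delta$ be known and given as a list of active terms. It is NP-hard to decide whether $(\pi,B)$ is strictly, or generically, identifiable up to relabeling among models with this $\Delta$. This holds even if each option has, besides its intercept, only one main effect or one two-way interaction.*

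### 3.3. Identifiability Conditions for Forced Choice

An item *crosses* a partition of the attributes if it has options keyed to attributes in different parts. It is *unbalanced* if it has two options, keyed to different attributes, whose slopes differ in absolute value.

- **(B1)** Every partition of the attributes into $r\ge2$ parts is crossed by at least $4r-1$ items.
- **(B2)** Every such partition is crossed by at least $3r+1$ items, and at least three items are unbalanced.

Condition (B1) involves only the key. To describe the role of the coefficients, define

$$
d(\alpha)=\#\{j:\theta_j(\alpha)\ne\theta_j(\alpha^c)\},\qquad d=\min_\alpha d(\alpha).
$$

We call the model *ipsative* if $d=0$. A forced-choice model is ipsative exactly when there are signs $\sigma_1,\dots,\sigma_K$ such that $\sigma_{\kappa(j,m)}b_{jm}$ is constant within each item. Equal slopes are the leading example.

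**Theorem 4 (Ipsativity).** *Consider model (1) with $K\ge2$, in which some or all options are keyed and the remaining utilities are arbitrary. Assume (B1) or (B2).*

*(a) Every representation of $P$ has at least $2^K-1$ classes. In particular, no RLCM with fewer than $K$ attributes produces $P$.*

*(b) The representation is unique if and only if $d\ge3$. Under (B2), $d\ge3$ always holds.*

*(c) Suppose that $K\ge3$ and that the model has main effects only, as every forced-choice model does. Then every main-effects model with at most $K$ attributes and the same $P$ has, after relabeling, the same $K$ and $B$.*

- *If $d\ge1$, it also has the same $\pi$.*
- *If $d=0$, exactly one pair $\{\gamma,\gamma^c\}$ has $d(\gamma)=0$. The sum $\pi_\gamma+\pi_{\gamma^c}$ and all other class probabilities are determined by $P$, and the division of that sum is not.*

Both conditions ask for seven items across each division of the attributes into two groups. This number cannot be lowered.

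A *paired-comparison design* is a forced-choice key in which each item has two options, keyed to different attributes. Its items are the edges of a multigraph on the attributes.

**Theorem 5 (Paired Comparisons).** *For a paired-comparison design with $J\ge5$, the following are equivalent.*

*(i) The multigraph is 7-edge-connected.*

*(ii) The representation is unique at every parameter value with at least three unbalanced items.*

*If the multigraph is 8-edge-connected, then (B1) holds, so Theorem 4 applies at every parameter value.*

## 4. Applications

### 4.1. Distractor-Driven Tests

Let $K\ge3$ and $J=K$. Give item $j$ a baseline and three options keyed to attributes $j$, $j+1$ and $j+2$ modulo $K$. Conditions (A2) and (A3) hold, so the model is strictly identifiable. By (A3), no shorter baseline test is. Thus 30 four-option items suffice for 30 attributes, where the conditions of Liu and Culpepper (2024) require at least 61.

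Now add one more item with a keyed option, so that (A3) survives the deletion of any item. By Corollary 1(b), each item may also carry a correct answer whose utility is an arbitrary function of all the attributes.

The sparse $\Delta$ arrays in the main simulation of Liu and Culpepper (2024) are baseline keys in which option 1 cycles through the attributes. Their first $3K$ items already satisfy (A2) and (A3).

### 4.2. Forced-Choice Inventories

Take five traits and use each of the ten possible triplets twice. Partitions into 2, 3, 4 and 5 parts are crossed by at least 12, 18, 20 and 20 items, so (B1) holds.

With equal slopes, $P$ determines all coefficients, 30 of the 32 class probabilities, and the sum $\pi_{00000}+\pi_{11111}$. Changing a single slope makes $d=1$ and identifies the last quantity among main-effects models. Three unbalanced items make the representation unique among all latent class models with at most 32 classes.

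A round robin that compares each pair of $K\ge4$ traits once has edge connectivity $K-1$. It therefore has property (ii) of Theorem 5 exactly when $K\ge8$.

## 5. Discussion

With a baseline option, test design reduces to counting the items that mention each attribute and finding a matching. Without one, a well-connected design confines the effect of ipsativity to a single pair of profiles.

The results have limits. Theorems 1 and 2 compare baseline models with one another, and do not assert uniqueness among all latent class models. Conditions (B1) and (B2) are sufficient, and we have an exact forced-choice design condition only for pairs. We have not determined whether 7-edge-connectivity gives the conclusions of Theorem 4 when at most two items are unbalanced. Positivity of $\pi$ excludes attribute hierarchies. Finally, all statements concern the population distribution, and estimation near an ipsative parameter value may be imprecise.

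## Appendix A. Proof of Theorems

### Preliminary Results

Bars denote quantities of a competing model. There are finitely many relabelings, so a continuum of parameter values with the same $P$ rules out identification.

Suppose that $u_{j0}=0$ for all $j$. Put $X_{jm}=\exp u_{jm}$, $Z=\prod_j\sum_mX_{jm}$ and $\nu_\alpha=\pi_\alpha/\{Z(\alpha)P(\mathbf 0)\}$. Then $\nu$ is the law of $\alpha$ given $Y=\mathbf 0$, and (1) gives

$$
P(y)/P(\mathbf 0)=E_\nu\prod_jX_{j,y_j}.
\tag{2}
$$

This device is due to Cressie and Holland (1983) and Holland (1990). For fixed $B$, the map $\pi\mapsto\nu$ is a bijection of the open simplex, so we may use $(\nu,B)$ as the parameter. Two models have the same $P$ exactly when their moments (2) agree.

**Lemma 1.** *Let $W$ be the span of the products in (2), regarded as functions on $\{0,1\}^K$. For fixed $B$, the distribution $P$ determines $E_\nu f$ if and only if $f\in W$. In a baseline model, $W$ is spanned by the monomials $\prod_{k\in T}\alpha_k$ with $T$ matchable. Hence $W$ contains all functions if and only if (A3) holds.*

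*Proof.* Since $1\in W$, the laws equivalent to $\nu$ are the positive vectors $\nu+h$ with $h\perp W$. All sufficiently small such $h$ are allowed, which proves the first claim.

In a baseline model, the $X_{jm}$ of item $j$ span the same space as $1$ and the attributes occurring in that item. Multiplying across items and using $\alpha_k^2=\alpha_k$ gives exactly the matchable monomials. The $2^K$ monomials form a basis of all functions. ∎

We use two published theorems. A multiset of nonzero vectors is *connected* if it cannot be divided into two nonempty parts whose spans meet only in zero.

**Splitting Theorem** (Lovitz & Petrov, 2023, Theorem 4). *Let $\{x_{a1}\otimes\cdots\otimes x_{at}\}_a$ be a connected multiset of at least two nonzero product tensors, with $t\ge2$. Put $d_i=\dim\operatorname{span}\{x_{ai}\}_a$. Then the multiset spans a space of dimension at least $1+\sum_i(d_i-1)$.*

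**Packing Theorem** (Frank et al., 2003). *Suppose that every partition of the vertices of a hypergraph into $r\ge2$ parts is crossed by at least $q(r-1)$ hyperedges. Then there are $q$ disjoint sets of hyperedges, each of which becomes a spanning tree when two suitable vertices are selected from each of its members.*

### Proof of Theorem 1

Denote options by single letters $o,p,q$. For an option keyed to $k$, write $X_o=s_o+c_o\alpha_k$, where $c_o\ne0$. Let $\Sigma$ be the covariance matrix of $\alpha$ under $\nu$. It is positive definite because $\nu$ has full support.

By (2), $P$ determines the means of the $X_o$ and the joint central moments of options from distinct items. For keyed options in different items these include

$$
C_{op}=\operatorname{Cov}_\nu(X_o,X_p)=c_oc_p\Sigma_{\kappa(o)\kappa(p)}.
\tag{3}
$$

**Step 1: the key.** Assume (A1). The argument combines vanishing tetrads (Silva et al., 2006) with logarithms of correlations, as used for latent trees (Choi et al., 2011). Here the covariances within an item are unobserved.

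Each keyed option has a nonzero covariance with an option of the same key in another item. It is therefore keyed in the competitor too, and we may define

$$
\delta_o=\log\{\operatorname{sd}_{\bar\nu}(\bar X_o)/\operatorname{sd}_\nu(X_o)\}.
$$

Three facts hold for keyed options.

(F1) *If $\kappa(o)=\kappa(p)$ and $o,p$ are in different items, then $\delta_o+\delta_p\ge0$.*

Indeed, $|C_{op}|$ equals the product of the true standard deviations and is at most the product of the competing ones.

(F2) *Suppose that $\kappa(o)=k\ne l=\kappa(p)$ and $\bar\kappa(o)=\bar\kappa(p)$. Then there are no options $o^*$ keyed to $k$ and $p^*$ keyed to $l$ that both lie outside the items of $o$ and $p$.*

Otherwise the determinant $C_{oo^*}C_{pp^*}-C_{op^*}C_{po^*}$ would be observed. It is zero in the competitor. In the true model it equals $c_oc_pc_{o^*}c_{p^*}(\Sigma_{kk}\Sigma_{ll}-\Sigma_{kl}^2)\ne0$.

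(F3) *Under the hypothesis of (F2), $o$ and $p$ are in different items and $\delta_o+\delta_p<0$.*

If they shared an item, (A1) would supply the options that (F2) excludes. So $C_{op}$ is observed. Its absolute value equals the product of the competing standard deviations and is strictly less than the product of the true ones.

Among the options keyed to $k$, let $o_k$ maximize $\delta$, and put $D_k=\delta_{o_k}$. By (A1) and (F1), $D_k\ge0$, and $\delta_o\ge-D_k$ for every $o$ keyed to $k$. By (F3), the options $o_1,\dots,o_K$ have distinct competing keys. Hence $\bar K=K$, and we may relabel so that $\bar\kappa(o_k)=k$.

Call a keyed option *misplaced* if $\bar\kappa(o)\ne\kappa(o)$. Suppose that one exists, and choose a misplaced $o$ that minimizes $D_{\kappa(o)}$. Put $k=\kappa(o)$ and $l=\bar\kappa(o)$. Applying (F3) to $o$ and $o_l$ gives $D_l<-\delta_o\le D_k$. Thus no option keyed to $l$ is misplaced.

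By (A1) we can choose, in turn:

- an option $o^*$ keyed to $k$ outside the item of $o$;
- an option $p$ keyed to $l$ outside the item of $o^*$;
- an option $p^*$ keyed to $l$ outside the item of $p$.

The options $o,p,p^*$ all have competing key $l$. By (F3), $p^*$ is outside the item of $o$. Hence $o^*$ and $p^*$ both avoid the items of $o$ and $p$, which contradicts (F2). So no option is misplaced.

Finally, a neutral option has zero covariance with every option in another item. If the competitor keyed it to some $l$, then (A1) and (3) would give a nonzero covariance. Therefore $\bar\kappa=\kappa$.

**Step 2: the coefficients.** Suppose that the keys agree, and fix $k$. Suppose also that three distinct items contain options $o,p$ keyed to $k$ and an option $q$ keyed to some $l$ with $\Sigma_{kl}\ne0$. Under (A2) we can take $l=k$.

Put $\mu=E_\nu\alpha_k$ and $v=\mu(1-\mu)$. Since $(\alpha_k-\mu)^2=v+(1-2\mu)(\alpha_k-\mu)$, the third joint central moment is $C_{opq}=c_oc_pc_q(1-2\mu)\Sigma_{kl}$. As $C_{pq}\ne0$,

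$$
\frac{C_{opq}}{C_{pq}}=c_o(1-2\mu),\qquad
c_o^2=\Big(\frac{C_{opq}}{C_{pq}}\Big)^2+4\,\frac{C_{op}C_{oq}}{C_{pq}}.
\tag{4}
$$

The competitor satisfies the same equations. After interchanging its levels of attribute $k$ if necessary, we obtain $\bar c_o=c_o$ and $\bar\mu=\mu$.

Equation (3) now gives $c_p$. It then gives $c$ for every other option keyed to $k$, because such an option avoids the item of $o$ or the item of $p$. The means give the constants $s$. Under (A2) this applies to every $k$, so $\bar B=B$.

**Step 3: the class probabilities.** If $\bar B=B$ and (A3) holds, Lemma 1 gives $\bar\nu=\nu$ and hence $\bar\pi=\pi$. This completes the sufficiency of all three conditions.

**Step 4: necessity.** Suppose that attribute $k$ occurs in at most two items. Choose $\nu$ so that $\alpha_k$ is independent of the other attributes.

If $k$ occurs in at most one item, replace each $X_o$ keyed to $k$ by its mean and delete the attribute. The moments (2) are unchanged, so $K$ is not identified.

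If $k$ occurs in two items, write $X_o=m_o+\tau_o\xi$ for the options keyed to $k$, where $\xi=(\alpha_k-\mu)/\sqrt{\mu(1-\mu)}$. Each product in (2) has at most two such factors, so it involves $\xi$ only through $E\xi=0$ and $E\xi^2=1$. Vary $\mu$ slightly with $m_o$ and $\tau_o$ fixed. This preserves positivity and $P$, but changes $s_o=m_o-\tau_o\sqrt{\mu/(1-\mu)}$. So $B$ is not identified.

If (A3) fails, Lemma 1 shows that $\pi$ is identified at no parameter value. ∎

### Proof of Theorem 2

Assume the three conditions. For fixed $B$, each $\Sigma_{kl}$ is a rational function of $\pi$ that is not identically zero. Outside a null set, therefore, no entry of $\Sigma$ vanishes. Step 1 above applies by (A1). Step 2 applies to every $k$, with $q$ any keyed option in a third item. Step 3 applies by (A3).

Conversely, fix any parameter value. If (A3) fails, use Lemma 1. Otherwise every attribute occurs in some item, and two cases remain.

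Suppose that $k$ occurs in exactly one item. Multiply the conditional $\nu$-probability of $\alpha_k=1$, given the other attributes, by $t$ near 1. Divide $c_o$ by $t$ for each option keyed to $k$. Every product in (2) has at most one factor involving $\alpha_k$, and the conditional mean of that factor is unchanged.

Suppose that exactly two items contain keyed options. Multiply the $c_o$ of one item by $t$ and those of the other by $1/t$, and adjust the $s_o$ to preserve the means. The covariances (3), and hence all moments (2), are unchanged.

Each case gives a continuum of values of $B$ with the same $P$. ∎

### Proof of Corollary 1

(a) Theorem 1(b) identifies $B$, and positivity of the slopes fixes the levels of each attribute. The prevalence equals $P(\mathbf 0)E_\nu[\alpha_kZ]$. Since every $c_o$ is positive, $Z$ has positive coefficients on exactly the matchable monomials. Thus $\alpha_kZ\in W$ if and only if $T\cup\{k\}$ is matchable for every matchable $T$. Apply Lemma 1.

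(b) Identity (2) still holds with the added options. Applied to the original options, Steps 1–3 identify their key, their coefficients and $\nu$. Let $o$ be an added option of item $j$. The original options of the other items span all functions, so (2) determines $E_\nu[X_of]$ for every $f$. This determines $X_o$. Finally, $\pi$ is proportional to $\nu Z$. ∎

### Proof of Theorem 3

We reduce from three-dimensional matching, which is NP-complete (Karp, 1972). An instance is a set $\mathcal T\subseteq\{1,\dots,n\}\times U\times V$, where $U$ and $V$ are disjoint sets of size $n$. The question is whether $\mathcal T$ contains $n$ triples that are pairwise different in every coordinate.

Take as attributes the elements of $U\cup V$ and three extra ones. Every item has a baseline option. Three *anchor* items each have one option keyed to every attribute. There are $n$ further items. For each $(j,u,v)\in\mathcal T$, item $j$ has an option keyed to $u$, an option keyed to $v$, and an option with utility $a+b\alpha_u\alpha_v$, where $b\ne0$.

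By Step 2, a competitor agrees with the true model on all keyed options after relabeling. The anchor items then show that $\nu$ and $\bar\nu$ have the same two-attribute margins. For an interaction option $o$ and any function $f$ of $(\alpha_u,\alpha_v)$, identity (2) with two anchor items gives

$$
E_\nu[X_of]=E_{\bar\nu}[\bar X_of]=E_\nu[\bar X_of].
$$

Taking $f=X_o-\bar X_o$ yields $X_o=\bar X_o$. So $B$ is identified at every parameter value.

By Lemma 1, the model is strictly identifiable if $W$ contains all functions, and is identified nowhere otherwise. The space $W$ is spanned by products of monomials, one from each item. To obtain the product of all attributes, the anchor items must supply the three extra attributes. The other $n$ items must then cover $2n$ attributes, which requires a three-dimensional matching. Conversely, given such a matching, omitting factors produces every monomial. ∎

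### Proof of Theorem 4

For a set $H$ of items and a set $S$ of profiles, put

$$
\theta_H(\alpha)=\bigotimes_{j\in H}\theta_j(\alpha),\qquad
\rho_H(S)=\dim\operatorname{span}\{\theta_H(\alpha):\alpha\in S\}.
$$

Call $H$ a *tree* if two keyed options can be selected in each of its items so that the resulting attribute pairs form a spanning tree. Part (i) of the next lemma is a triangularity argument of the kind used by Lee and Gu (2025), applied to half of the profiles.

**Lemma 2.** *Let $H$ be a tree and let $S$ be nonempty.*

*(i) For any attribute $k$, the vectors $\theta_H(\alpha)$ with a common value of $\alpha_k$ are linearly independent. Hence $\rho_H(S)\ge|S|/2$.*

*(ii) If $e\notin H$ is an unbalanced item, then $\rho_{H\cup\{e\}}(S)\ge3|S|/4$.*

*(iii) If $\theta_H(\gamma)=\theta_H(\gamma^c)$ and $S$ contains neither $\gamma$ nor $\gamma^c$, then $\rho_H(S)\ge(|S|+1)/2$.*

*Proof.* Let $x_j(\alpha)$ be the ratio of the probabilities of the two selected options of item $j$. It depends on two attributes, and it changes whenever exactly one of them changes.

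Keep only the selected coordinates of $\theta_H(\alpha)$, and divide by the product of the denominators. This shows that $\rho_H(S)$ is at least the dimension of the span, on $S$, of the functions $\prod_{j\in F}(x_j-t_j)$ with $F\subseteq H$ and arbitrary constants $t_j$.

(i) Root the tree at $k$ and fix $\alpha$. For each edge $j$, let $t_j$ be the value of $x_j$ when the parent attribute agrees with $\alpha$ and the child does not. Then $f_\alpha=\prod_{j\in H}(x_j-t_j)$ is nonzero at $\alpha$.

If $\beta\ne\alpha$ and $\beta_k=\alpha_k$, then on some edge $\beta$ agrees with $\alpha$ at the parent and differs at the child. So $f_\alpha(\beta)=0$, and independence follows.

(ii) Select in $e$ two options, keyed to $k\ne l$, whose slopes differ in absolute value. Then $x_e$ takes four distinct values on the four patterns of $(\alpha_k,\alpha_l)$. Discard the members of $S$ that have the least frequent pattern. At least $3|S|/4$ profiles remain. They form a set $S_1$ with one value of $\alpha_k$, and a set $S_2$ with the other value of $\alpha_k$ and a single pattern, on which $x_e=t$, say.

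Take a linear relation among their vectors $\theta_{H\cup\{e\}}$. In the factor $e$, apply the linear functional that subtracts $t$ times the denominator coordinate from the numerator coordinate. It vanishes on $S_2$ and nowhere on $S_1$. By (i), the coefficients on $S_1$ are zero. By (i) again, so are those on $S_2$.

(iii) The hypothesis implies that, for each edge $j$ with endpoints $k,l$,

$$
\log\{x_j(\alpha)/x_j(\gamma)\}=\epsilon_j\big(\mathbb 1[\alpha_k\ne\gamma_k]-\mathbb 1[\alpha_l\ne\gamma_l]\big)
$$

for some $\epsilon_j\ne0$. Let $F(\alpha)$ be the set of edges where this quantity is nonzero. Since $H$ is a tree, $F(\alpha)=F(\beta)$ exactly when $\beta\in\{\alpha,\alpha^c\}$. In particular, $F(\alpha)\ne\emptyset$ on $S$.

The function $g_F=\prod_{j\in F}\{x_j-x_j(\gamma)\}$ is nonzero at $\beta$ exactly when $F\subseteq F(\beta)$. Suppose that $F(\cdot)$ takes $h$ values on $S$. Ordering these values by size shows that the corresponding $h$ functions $g_F$ are independent on $S$. If $h>|S|/2$, we are done.

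Otherwise $S$ consists of $h$ opposite pairs. Choose $\alpha\in S$ with $F(\alpha)$ minimal under inclusion. The other $h-1$ functions vanish at both $\alpha$ and $\alpha^c$. For $j\in F(\alpha)$, the functions $1$ and $x_j$ are independent on those two profiles. Hence $\rho_H(S)\ge h+1$. ∎

Call an opposite pair $\{\gamma,\gamma^c\}$ *weak* if $d(\gamma)\le2$.

**Lemma 3.** *Under (B1) or (B2), two profiles that are neither equal nor opposite differ on at least seven items, and there is at most one weak pair. Under (B2) there is none.*

*Proof.* Let $\alpha,\beta$ be two such profiles. At least seven items have options keyed to attributes $k,l$ with $\alpha_k\ne\beta_k$ and $\alpha_l=\beta_l$. The log-odds of those two options distinguishes $\alpha$ from $\beta$.

Let $b,b'$ be the two slopes. Passing to the opposite profile changes this log-odds by

$$
\pm\, b(1-2\alpha_k)-b'(1-2\alpha_l),
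$$

with the plus sign for $\alpha$ and the minus sign for $\beta$. The two changes cannot both vanish. Hence $d(\alpha)+d(\beta)\ge7$, so at most one pair is weak.

An unbalanced item distinguishes every opposite pair, which gives the last claim. ∎

**Lemma 4.** *Assume (B1) or (B2). Let $s=|S|\ge2$, where $S$ is not a weak pair. Then the items can be partitioned into at least two blocks $H$ with*

$$
\sum_H\{\rho_H(S)-1\}\ge2s-1.
\tag{5}
$$

*If $d(\gamma)\le1$ and $S$ is disjoint from $\{\gamma,\gamma^c\}$, the right side can be replaced by $2s$.*

*Proof.* Items not assigned below form singleton blocks, whose contributions are nonnegative.

Assume (B1). At least three items are nonconstant on $S$. This follows from Lemma 3, or from the definition of a weak pair if $S$ is an opposite pair. Make three such items singleton blocks, each contributing at least 1. The remaining items cross every partition at least $4(r-1)$ times, so the Packing Theorem provides four disjoint trees. By Lemma 2(i), the sum is at least $4(s/2-1)+3=2s-1$.

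If $d(\gamma)\le1$, at least three of these trees satisfy the hypothesis of Lemma 2(iii) whenever $S$ avoids $\{\gamma,\gamma^c\}$. This raises the bound by $3/2$.

Assume (B2), so that the second claim is vacuous. If $S$ is an opposite pair, three unbalanced items as singleton blocks give (5). Otherwise set aside two unbalanced items and two further items that are nonconstant on $S$. The rest contain three disjoint trees. Add one unbalanced item to each of two trees, and make the other two items singleton blocks. By Lemma 2, the sum is at least

$$
2(3s/4-1)+(s/2-1)+2=2s-1.\qquad∎
$$

**Lemma 5.** *If two classes of model (1) differ on at most two items, the representation is not unique.*

*Proof.* If they differ on at most one item, their mixture is a single product distribution.

Otherwise let their response vectors on the two items be $x,x'$ and $z,z'$, with relative weights $\lambda$ and $1-\lambda$. Their mixture on these items is

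$$
x_0\otimes z_0+\lambda(1-\lambda)(x-x')\otimes(z-z'),
$$

where $x_0$ and $z_0$ are the weighted means. Rescale $x,x'$ about $x_0$ by $t$, and $z,z'$ about $z_0$ by $1/t$. For $t$ near 1 this gives a continuum of representations. ∎

The last lemma is a standard fact about subset sums.

**Lemma 6.** *Two affine maps $\{0,1\}^K\to\mathbb R^n$ with the same multiset of values coincide after relabeling.*

*Proof.* Order $\mathbb R^n$ lexicographically. Relabel each map into the form $a+\sum_k\alpha_kv_k$ with $0\le v_1\le\dots\le v_K$. Then $a$ is the least value. Given $v_1,\dots,v_i$, remove from the multiset the $2^i$ values that they generate with $a$. The least remaining value is $a+v_{i+1}$. ∎

**Part (a).** We adapt the counting of connected components in Lovitz and Petrov (2023, Section 5), where the blocks may likewise depend on the component.

Take any representation of $P$ with $C$ classes. Form the multiset consisting of the $2^K$ true weighted product tensors and the negatives of the $C$ competing ones. Divide it into connected components, whose spans form a direct sum. The whole multiset sums to zero, so each component does. Since the weights are positive, each component contains a set $S$ of $s\ge1$ true classes and $\bar s\ge1$ competing classes.

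A component spans at most $s+\bar s-1$ dimensions. For any partition of the items into at least two blocks, the Splitting Theorem therefore gives

$$
s+\bar s\ge2+\sum_H\{\rho_H(S)-1\}.
\tag{6}
$$

With singleton blocks, the same theorem also gives:

(∗) *All members of a component have the same response probabilities on all but at most $s+\bar s-2$ items.*

Say that a *collapse* occurs if some component has $S$ equal to the weak pair and $\bar s=1$. By (∗), this requires $d\le1$.

By (6) and Lemma 4, a component with $s\ge2$ whose $S$ is not the weak pair has $\bar s\ge s+1$. If a collapse occurs, such a component has $\bar s\ge s+2$. Every component other than a collapsed one thus has $\bar s\ge s$. Summing over components gives $C\ge2^K-1$, which proves (a).

When $C\le2^K$, the same count leaves only two possibilities.

- **(I)** There is no collapse. Every $S$ is a singleton or the weak pair, and $\bar s=s$ in every component.
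- **(II)** There is a collapse. Every other $S$ is a singleton. All of these have $\bar s=1$, except that exactly one has $\bar s=2$ if $C=2^K$.

**Part (b).** If $d\ge3$, there is no weak pair. Each component then consists of one true and one competing weighted class, and these are equal. If $d\le2$, apply Lemma 5. The statement about (B2) is part of Lemma 3.

**Part (c).** By (a), the competitor has $K$ attributes, so $C=2^K$. Let $E$ be the set of items on which the members of some component disagree. By (∗), $|E|\le2$ in both (I) and (II). Let $\eta(\alpha)$ and $\bar\eta(\alpha)$ collect the log-odds of the items outside $E$. Both maps are affine, and all members of a component share the same value.

Suppose that (II) holds. Let $\{\gamma,\gamma^c\}$ be the weak pair, and let $\alpha^*$ be the singleton with $\bar s=2$. The multiset of values of $\bar\eta$ is obtained from that of $\eta$ by replacing one of the copies $\eta(\gamma)=\eta(\gamma^c)$ by $\eta(\alpha^*)$. The two multisets therefore have the same underlying set.

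Each multiset is symmetric about its mean, being an affine image of the cube. A finite set has at most one center of symmetry, so the means agree. This forces $\eta(\alpha^*)=\eta(\gamma)$. But $\alpha^*$ and $\gamma$ differ on at least seven items, a contradiction.

So (I) holds, and $\eta$ and $\bar\eta$ have the same multiset of values. By Lemma 6, we may relabel so that $\bar\eta=\eta$.

Let $\gamma$ minimize $d(\cdot)$, and take $\alpha\notin\{\gamma,\gamma^c\}$. By Lemma 3, $\alpha$ differs from every other profile on at least three items, so no other profile has the value $\eta(\alpha)$. The competing class labeled $\alpha$ must therefore lie in the component with $S=\{\alpha\}$. Hence $\bar\pi_\alpha=\pi_\alpha$, and $\bar\theta_j(\alpha)=\theta_j(\alpha)$ for every item, including those in $E$.

For $K\ge3$, the cube with an opposite pair removed affinely spans $\mathbb R^K$. To see this, take $\gamma=\mathbf 0$ and use the unit vectors together with $(1,1,0,\dots,0)$. The log-odds are affine, so $\bar B=B$.

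Cancelling the matched classes in (1), with $H$ the set of all items, leaves

$$
(\pi_\gamma-\bar\pi_\gamma)\{\theta_H(\gamma)-\theta_H(\gamma^c)\}=0,\qquad
\pi_\gamma+\pi_{\gamma^c}=\bar\pi_\gamma+\bar\pi_{\gamma^c}.
$$

If $d\ge1$, then $\bar\pi=\pi$. If $d=0$, every division of the sum gives the same $P$, and Lemma 3 shows that the pair is unique. ∎

### Proof of Theorem 5

In a $q$-edge-connected multigraph, a partition into $r\ge2$ parts is crossed by at least $qr/2$ edges. For $q=8$ this gives (B1). For $q=7$ it gives at least $3r+1$ edges, so (i) implies (ii) by Theorem 4(b).

Conversely, suppose that some division $(A,A')$ of the attributes is crossed by $n\le6$ items. Set all intercepts to zero and take any positive $\pi$.

*Case $n\le2$.* Since $J\ge5$, one side, say $A'$, meets at least three items. Make every item that meets $A'$ unbalanced, and give the other items equal slopes. The profile $\mathbf 0$ and the indicator of $A$ then differ only on the $n$ crossing items. Apply Lemma 5.

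*Case $3\le n\le6$.* In each crossing item, give slope 1 to the option keyed in $A$ and slope 2 to the other option. These $n$ items are unbalanced. Give all other items equal slopes.

The four profiles that are constant on $A$ and on $A'$ agree on every noncrossing item. On the crossing items they select the option keyed in $A$ independently, with probabilities $p_1,\dots,p_4$ whose logits are $0,1,-2,-1$. If $w_1,\dots,w_4$ are their weights, their contribution to $P$ depends only on

$$
\sum_{i=1}^4w_ip_i^{\,h},\qquad h=0,\dots,6.
$$

This is the classical obstruction for binomial mixtures (Teicher, 1963). The Jacobian of these seven functions of eight variables has rank seven, because a nonzero polynomial of degree at most six cannot have four distinct double roots. By the implicit function theorem, a curve of values $(w,p)$ gives the same $P$. So the representation is not unique. ∎
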